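# Which Auctions Are Monotone? The Welfare Cost of Payoff-Gradient Monotonicity

Claude

*Autonomous unpublished manuscript*

Monotonicity of the payoff gradient is the standard condition for the convergence of gradient dynamics in games. It has been proposed as an explanation for the success of neural equilibrium learning in auctions, but it fails in first- and second-price auctions. We ask whether a designer could do better: how much welfare can a single-item auction achieve if it has to be monotone? We allow bids of any dimension, randomized allocation, and general payment rules. If valuations are unbounded, competition has no value. With i.i.d. bidders, no monotone auction beats a posted price offered to one of them, in welfare or in revenue. If valuations lie in $[0,1]$ and have densities bounded above and below, the optimal equilibrium welfare with $n$ bidders is $1-\Theta(n^{-1/2})$. A monotone auction therefore needs $\Theta(n^2)$ bidders to match a Vickrey auction with $n$. An explicit auction with two-dimensional bids attains this rate. If monotonicity is required only for one prior, and only after reweighting the bidders, the optimal welfare loss is $\Theta(1/n)$, so efficiency remains impossible.

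*Key words:* equilibrium learning, monotone games, auction design, Bayes-Nash equilibria

## 1. Introduction

Gradient methods have become a practical tool for computing Bayes-Nash equilibria (BNE) in auctions. Bichler, Fichtl, Heidekrüger, Kohring and Sutterer (henceforth BFHKS) treat an auction as a complete-information *ex-ante game* whose actions are bid functions. Their algorithm, Neural Pseudogradient Ascent (NPGA), runs gradient ascent in this game and recovers the known equilibria of many auction formats.

The classical explanation for such behavior is monotonicity of the payoff gradient. In its strict form it gives uniqueness of equilibrium (Rosen 1965, Ui 2016) and convergence of gradient dynamics (Mertikopoulos and Zhou 2019). In their first footnote, BFHKS suppose that many auctions have this property. Bichler et al. (2025) later showed that the first- and second-price auctions do not.

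The rules of an auction are a matter of choice, however. A designer can smooth the allocation rule, rescale the bids, let bidders submit lotteries, or add convex penalties to the payments. A counterexample for one format says nothing about these options. This leads to a question that does not seem to have been asked: *how good can an auction be if it has to be monotone?*

### 1.1. Contributions

We give matching upper and lower bounds in three settings.

1. **Unbounded valuations.** In a monotone auction, the effect of a bid on the bidder's own allocation cannot depend on the other bids. For i.i.d. valuations with mean $\mu$, the optimal welfare is exactly $\mathbb E\max(v_1,\mu)$ for every $n\ge2$. The optimal revenue is that of selling to a single buyer (Theorem 1).
2. **Bounded valuations.** For independent, possibly asymmetric priors on $[0,1]$ with densities bounded above and below, the optimal welfare and revenue are $1-\Theta(n^{-1/2})$. The Vickrey auction achieves $1-\Theta(1/n)$. This is the main result (Theorem 2).
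3. **One prior and weights.** If only a weighted version of the ex-ante game for the actual prior has to be monotone, the optimal welfare loss is $\Theta(1/n)$. For large $n$ this holds even if the weights depend on the valuations (Theorem 3).

The obstruction for bounded valuations comes from private information. In a monotone game, the curvature of each payoff in the player's own bid must outweigh the interaction between players. In equilibrium, this curvature is capped by the cost of imitating a nearby type, and quasi-linearity passes the cap on to all other types. No choice of bid space or penalty removes the cap.

### 1.2. Outline

Section 2 introduces the model and Section 3 reviews related work. Section 4 treats monotone auctions, Section 5 treats the weaker notion, and Section 6 concludes. Appendix A collects the bounds, and Appendix B proves the lemmata.

## 2. Preliminaries

One item is sold to $n\ge2$ risk-neutral bidders. Valuations lie in $\mathcal V=[0,1]$ or $\mathcal V=[0,\infty)$ and are drawn independently from priors $F_1,\dots,F_n$ with finite means. All sets and maps are Borel.

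**Definition 1 (Smooth auction).** An auction consists of nonempty convex bid spaces $\mathcal A_i$ in separable Hilbert spaces, an allocation rule $x:\prod_i\mathcal A_i\to[0,1]^n$ with $\sum_ix_i\le1$, and a bounded payment rule $p:\prod_i\mathcal A_i\to\mathbb R^n$. For fixed $b_{-i}$, the functions $x_i$ and $p_i$ are continuously differentiable along every segment of $\mathcal A_i$, with derivatives given by gradients $\nabla_ix_i$ and $\nabla_ip_i$.

The bound on payments may depend on the auction. Every risk-neutral single-item auction that is a smooth Bayesian game in the sense of BFHKS satisfies Definition 1, since their conditions apply in particular to constant strategies.

The ex-post utility is $u_i(v_i,b)=v_ix_i(b)-p_i(b)$. A profile of strategies $\beta_i:\mathcal V\to\mathcal A_i$ is a BNE if every type maximizes her ex-interim expected utility. It is *individually rational* if that utility is nonnegative for every type. We write
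$$\bar x_i(v_i)=\mathbb E_{v_{-i}}x_i(\beta(v)),\qquad W=\mathbb E\sum_iv_ix_i(\beta(v)),\qquad \mathrm{Loss}=\mathbb E\max_iv_i-W .$$
For two bid profiles $b,b'$, let
$$M_i(v_i;b,b')=\langle\nabla_iu_i(v_i,b)-\nabla_iu_i(v_i,b'),\,b_i-b_i'\rangle .$$

**Definition 2 (Monotone auction).** An auction is *monotone* if
$$\sum_iM_i(v_i;b,b')\le0\qquad\text{for all }v\in\mathcal V^n\text{ and all }b,b'. \tag{1}$$
It is *strongly monotone* if the sum is at most $-\alpha\|b-b'\|^2$ for some fixed $\alpha>0$.

This is a property of the payoff gradient, unrelated to monotonicity of the allocation rule. It holds if and only if the ex-ante game is monotone for all independent priors on $\mathcal V$. One direction follows by integrating (1). For the other, constant strategies give (1) at the vector of prior means, because $M_i$ is affine in $v_i$. The designer may still tailor the auction to the actual priors.

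**Definition 3 (Weighted monotonicity).** An auction is *weighted-monotone* for given priors if there are weights $r_i:\mathcal V\to(0,\infty)$ with
$$\sum_i\mathbb E\big[r_i(v_i)M_i(v_i;\beta(v),\beta'(v))\big]\le0 \tag{2}$$
for all finitely-valued strategy profiles $\beta,\beta'$ such that each $r_i$ is bounded on $\{\beta_i\ne\beta_i'\}$. The weights are *constant* if no $r_i$ depends on $v_i$.

Monotonicity of the ex-ante game of BFHKS gives (2) with $r_i\equiv1$. In particular, every monotone auction is weighted-monotone.

Priors on $\mathcal V=[0,1]$ are *$\Lambda$-bounded* if they have densities with values in $[1/\Lambda,\Lambda]$. Throughout, $c$ and $C$ denote positive constants that depend only on $\Lambda$ and may change from line to line.

## 3. Related Literature

### 3.1. Monotonicity in Auction Games

The closest work is Bichler et al. (2025). They prove that the gradient operators of the first- and second-price auctions are not even quasi-monotone. Bichler et al. (2026) show that weighted Minty conditions also fail in the first-price auction. Both papers analyze given formats on the domain of symmetric increasing strategies. We work on the full strategy space of the ex-ante game, quantify over all smooth formats, and determine the welfare cost.

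Weights go back to Rosen (1965); see Ui (2016) for Bayesian games. Proportional-share auctions are a standard example of monotone games (Bravo et al. 2018). That example uses the weights $1/v_i$, so it is consistent with Theorem 1.

### 3.2. Equilibrium Learning without Monotonicity

Monotonicity is not necessary for convergence. Ahunbay and Bichler (2025) and Bürgermeister et al. (2026) study learning in standard auctions through relaxations of equilibrium. Bichler et al. (2026) prove convergence of symmetric gradient play by a comparison principle. Our results show why such arguments cannot simply be replaced by a redesign of the auction.

### 3.3. Mechanism Design for Stability

Mathevet (2010) makes Bayesian mechanisms supermodular by adding transfers with zero ex-interim expectation, and we borrow this device in Section 4.4. Healy and Mathevet (2012) construct contractive mechanisms for Walrasian and Lindahl allocations. Johari and Tsitsiklis (2009) bound the efficiency of mechanisms with scalar bids, concave payoffs and a single market-clearing price. The last two papers concern complete-information equilibria.

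## 4. Monotone Auctions

### 4.1. Unbounded Valuations

**Theorem 1.** *Let $\mathcal V=[0,\infty)$ and let valuations be i.i.d. with mean $\mu$. In every monotone auction, the allocation rule has the form*
$$x_i(b)=f_i(b_i)+g_i(b_{-i}). \tag{3}$$
*Every strategy profile has $W\le\mathbb E\max(v_1,\mu)$, and every individually rational BNE has revenue at most $\sup_\tau\tau\Pr(v_1\ge\tau)$. Both bounds are best possible.*

*Proof.* Divide (1) by $v_i$ and let $v_i\to\infty$. This gives $\langle\nabla_ix_i(b)-\nabla_ix_i(b'),b_i-b_i'\rangle\le0$ for all $b,b'$.

Parametrize a segment of $\mathcal A_i$ by $t\in[0,1]$. Let $\phi_1,\phi_2$ be the restrictions of $x_i$ to it for two profiles of opposing bids. For $t<t'$ we obtain $\phi_1'(t)\ge\phi_2'(t')$ and $\phi_2'(t)\ge\phi_1'(t')$. By continuity $\phi_1'=\phi_2'$, which proves (3).

Normalize $\inf f_i=0$, so that $g_i\ge0$, and put $a_i=\sup f_i$. Feasibility gives $\sum_ia_i\le1$. By independence,
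$$W=\mu\,\mathbb E\sum_ix_i+\sum_i\mathbb E\big[(v_i-\mu)f_i(\beta_i(v_i))\big]\le\mu+\mathbb E(v_1-\mu)^+ .$$

In a BNE, type $v_i$ maximizes $v_if_i(b_i)-\bar p_i(b_i)$, where $\bar p_i$ is the expected payment. Under individual rationality this maximum is nonnegative, because she can copy type $0$. If $a_i>0$, then $(f_i/a_i,\bar p_i/a_i)$ is an individually rational mechanism for one buyer. Its revenue is at most that of the best posted price (Myerson 1981). If $a_i=0$, bidder $i$ pays at most zero in expectation. Summing over $i$ gives the revenue bound.

For tightness, let $\mathcal A_1=[0,1]$, $x_1=b_1$, $p_1=\tau b_1$ and $x_2=1-b_1$, with no other allocations or payments. The payoff gradients do not depend on the bids, so (1) holds. The price $\tau=\mu$ attains the welfare bound, and optimizing $\tau$ gives the revenue bound. ∎

### 4.2. Curvature in Equilibrium

From now on, $\mathcal V=[0,1]$ and the priors are $\Lambda$-bounded. We measure curvature by the gap between a payoff and its tangent,
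$$D_i(\theta;b,b_i')=\langle\nabla_iu_i(\theta,b),b_i'-b_i\rangle-u_i(\theta,b_i',b_{-i})+u_i(\theta,b).$$
We measure interaction by
$$\square_if=f(b)-f(b_i',b_{-i})-f(b_i,b_{-i}')+f(b').$$
These definitions give the identity
$$M_i(\theta;b,b')=\theta\,\square_ix_i-\square_ip_i-D_i(\theta;b,b_i')-D_i(\theta;b',b_i). \tag{4}$$

**Lemma 1.** *In a weighted-monotone auction, $D_i(\theta;b,b_i')\ge0$ for all $\theta\in[0,1]$. Let $\beta$ be a BNE and put $d_i(v,a)=D_i(v_i;\beta(v),\beta_i(a))$. Then for all $a,a'\in[0,1]$,*
$$\mathbb E_{v_{-i}}d_i((a,v_{-i}),a')+\mathbb E_{v_{-i}}d_i((a',v_{-i}),a)\le(a-a')\big(\bar x_i(a)-\bar x_i(a')\big). \tag{5}$$
*In particular, $\bar x_i$ is nondecreasing. Moreover, for $0<v_i<1$ and $\theta\in[0,1]$,*
$$D_i(\theta;\beta(v),\beta_i(a))\le\max\Big(\frac{\theta}{v_i},\frac{1-\theta}{1-v_i}\Big)\,d_i(v,a). \tag{6}$$

### 4.3. The Square-Root Law

**Theorem 2.** *Let the priors be $\Lambda$-bounded.*

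*(a) Every BNE of every monotone auction has $W\le1-c/\sqrt n$.*

*(b) There is a strongly monotone auction with bids in $\mathbb R^2$ that has an individually rational BNE with welfare and revenue at least $1-C/\sqrt n$. This BNE is unique up to null sets.*

Under individual rationality revenue is at most welfare, so both rates are optimal. Efficient welfare is $1-\Theta(1/n)$, so matching it takes $\Theta(n^2)$ bidders.

Fix a BNE of a monotone auction and put $\varepsilon=1-W>0$. We index types by their quantile from the top, $V_i(q)=F_i^{-1}(1-q)$. Thus $V_i(0)=1$, $V_i(1)=0$, and $V_i$ is bi-Lipschitz with constant $\Lambda$. For $s$ uniform on $(0,1)^n$, let $X_i(s)=x_i(\beta(V(s)))$. The function $\bar X_i=\bar x_i\circ V_i$ is nonincreasing. From
$$\varepsilon=\mathbb E\Big[1-\sum_iX_i\Big]+\sum_i\int_0^1(1-V_i)\bar X_i$$
we obtain
$$\mathbb E\Big[1-\sum_iX_i\Big]\le\varepsilon,\qquad\sum_i\int_0^1q\bar X_i(q)\,dq\le\Lambda\varepsilon,\qquad\sum_i\bar X_i(\tfrac12)\le8\Lambda\varepsilon. \tag{7}$$

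The main step says that if welfare is high, each bidder's allocation nearly ignores her opponents.

**Proposition 1.** $\displaystyle\sum_i\mathbb E\,|X_i(s)-\bar X_i(s_i)|\le C\sqrt\varepsilon$.

*Proof.* The left side is at most $2$, so assume $\varepsilon\le1/4$. Put $\gamma=1+\sqrt\varepsilon\le3/2$.

*A coupling.* Draw pairs $(s_i,t_i)$ independently across bidders from a symmetric distribution on $(0,1)^2$ with three parts.

- *Probes* are the pairs $(q,\gamma q)$ and $(\gamma q,q)$, each with measure $dq/8$ on $0<q<1/2$.
- *Moves* are the pairs $(q,2q)$ and $(2q,q)$, each with measure $dq/8$ on $0<q<1/2$, together with density $1/4$ on $(1/2,1)^2$.
- The remaining mass lies on the diagonal and makes both marginals uniform.

This is possible because probes and moves together have marginal density at most $7/16$. The moves are short, but they detect dependence on the opponents with a constant that does not deteriorate with $n$.

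**Lemma 2.** *For any number of independent pairs with this distribution and any bounded function $f$,*
$$\mathbb E|f(s)-f(t)|\ge\tfrac1{96}\,\mathbb E|f(s)-\mathbb Ef(s)|.$$

For $q<1/2$, define
$$\Delta_i(q,s_{-i})=X_i(q,s_{-i})-X_i(\gamma q,s_{-i}),\qquad\rho_i(q)=\mathbb E\big|\Delta_i(q,s_{-i})-\mathbb E\Delta_i(q,s_{-i})\big| .$$

*Testing monotonicity.* Let $b=\beta(V(s))$, $b'=\beta(V(t))$ and $\underline v_i=V_i(\max(s_i,t_i))$. Condition (1) holds at every valuation profile, so we may choose that profile after seeing $s$ and $t$. Set $\theta_i=0$ if $(s_i,t_i)$ is a probe and $\square_ix_i<0$. Otherwise set $\theta_i=\underline v_i$. By (4),
$$\sum_i\big(\theta_i\square_ix_i-\square_ip_i\big)\le\sum_i\big(D_i(\theta_i;b,b_i')+D_i(\theta_i;b',b_i)\big). \tag{8}$$

*The left side.* Given $(s_i,t_i)$, both $s_{-i}$ and $t_{-i}$ are uniform. Hence $\square_ix_i$ and $\square_ip_i$ have conditional mean zero, and the $i$-th term has expectation
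$$\tfrac12\,\mathbb E\big[\mathbf 1_{\rm probe}\,\underline v_i\,|\square_ix_i|\big].$$
On a probe, $\underline v_i\ge V_i(3/4)\ge1/(4\Lambda)$ and $|\square_ix_i|=|\Delta_i(q,s_{-i})-\Delta_i(q,t_{-i})|$. By Lemma 2, the left side of (8) has expectation at least $c\sum_i\int_0^{1/2}\rho_i$.

*The right side.* Condition on $(s_i,t_i)$, put $q=\min(s_i,t_i)$, and apply (6) and then (5). Diagonal pairs contribute nothing.

On a probe, the factor in (6) is at most $\Lambda/q$, and the two valuations differ by at most $\Lambda(\gamma-1)q$. All probes together contribute at most
$$\Lambda^2(\gamma-1)\sum_i\int_0^{1/2}\big(\bar X_i(q)-\bar X_i(\gamma q)\big)dq\le\Lambda^2(\gamma-1)\Big(1-\frac1\gamma\Big)\sum_i\int_0^1\bar X_i\le\Lambda^2\varepsilon .$$

On a move, $\theta_i=\underline v_i$ and $\max(s_i,t_i)\le2q$. The factor in (6) is at most $2\Lambda^2$, and the right side of (5) is at most $\Lambda q\bar X_i(q)$. Since $q\bar X_i(q)\le s_i\bar X_i(s_i)+t_i\bar X_i(t_i)$, all moves together contribute at most $4\Lambda^4\varepsilon$ by (7).

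Comparing the two sides yields
$$\sum_i\int_0^{1/2}\rho_i(q)\,dq\le C\varepsilon. \tag{9}$$

*Telescoping.* Follow the sequence $s_i,\gamma s_i,\gamma^2s_i,\dots$ up to its first element $\hat s_i\ge1/2$. Then
$$\mathbb E_{s_{-i}}|X_i(s)-\bar X_i(s_i)|\le\sum_{l\ge0:\ \gamma^ls_i<1/2}\rho_i(\gamma^ls_i)+2\bar X_i(\hat s_i).$$
Integrate over $s_i$ and sum over $i$. By (7) and (9), the result is at most
$$\sum_{l\ge0}\gamma^{-l}\sum_i\int_0^{1/2}\rho_i+16\Lambda\varepsilon\le\frac{\gamma}{\gamma-1}\,C\varepsilon+16\Lambda\varepsilon\le C\sqrt\varepsilon .\qquad∎$$

Allocations that ignore each other cannot reliably add up to one item. This gives the impossibility result.

*Proof of Theorem 2(a).* We may assume $\varepsilon\le1/(16\Lambda)$. Let $s'$ be an independent copy of $s$, and put $\xi_i=\bar X_i(s_i)-\bar X_i(s_i')$. Proposition 1 and (7) give $\mathbb E|\sum_i\bar X_i(s_i)-1|\le C\sqrt\varepsilon$, and hence $\mathbb E|\sum_i\xi_i|\le C\sqrt\varepsilon$. The $\xi_i$ are independent and symmetric, so Khintchine's inequality implies
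$$\mathbb E\Big(\sum_i\xi_i^2\Big)^{1/2}\le\sqrt2\;\mathbb E\Big|\sum_i\xi_i\Big|\le C\sqrt\varepsilon. \tag{10}$$

Let $\delta=4\Lambda\varepsilon\le1/4$ and $J=\{i:s_i\le\delta,\ s_i'\ge1/2\}$. By Cauchy–Schwarz, independence and Jensen's inequality, the left side of (10) is at least
$$\sum_i\mathbb E[\mathbf 1_{i\in J}\,\xi_i]\;\mathbb E\big(1+|J\setminus\{i\}|\big)^{-1/2}\ge\frac1{2\sqrt{1+n\delta}}\sum_i\int_0^\delta\big(\bar X_i(q)-\bar X_i(\tfrac12)\big)dq .$$
By (7), the last sum is at least $1-\varepsilon-\Lambda\varepsilon/\delta-8\Lambda\varepsilon\delta\ge1/2$. Thus $\varepsilon(1+4\Lambda n\varepsilon)\ge c$, which gives $\varepsilon\ge c/\sqrt n$. ∎

### 4.4. An Auction with the Optimal Rate

The auction below spreads the item over roughly the $\sqrt n$ highest bidders. A bidder's allocation is strictly convex in her own bid, which supplies curvature. Her effect on the others runs through one linear coordinate, which a bilinear transfer can control. With two-dimensional bids, the convex and the linear quantity can agree in equilibrium.

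*Proof of Theorem 2(b).* Put $\eta=60\sqrt{\Lambda/n}$. If $\eta>1$, the auction with $x\equiv0$ and $p_i=\|b_i\|^2$ on the unit disc meets the bound for large $C$. So assume $\eta\le1$.

*The rules.* Every bidder submits a bid $b_i=(y_i,z_i)$ from the compact convex set
$$A=\{(y,z)\in\mathbb R_+^2:\varphi(y,z)\le y\}\subseteq[0,1]^2,\qquad\varphi(y,z)=y^2+z^{3/2}.$$
Write $w=1-v$. Let $\beta^*(v)=(y^*,z^*)$ be the unique maximizer over $A$ of the strictly concave function
$$\eta z-(w+\eta)\varphi(y,z). \tag{11}$$

**Lemma 3.** *We have $\varphi(y^*,z^*)=y^*$ and $z^*\le\eta^2/(w+\eta)^2$. If $w\le\eta$, then $y^*\ge1/216$.*

Let $S=\sum_jy_j$ and $S_{-i}=S-y_i$, and mark their values under $\beta^*$ with a star. By Lemma 3, $m=\mathbb ES^*\ge n\eta/(216\Lambda)$, so $\eta m\ge16$. Define
$$\psi(S)=\frac1{\max(m/2,\,1+S)},\qquad\lambda_i=\eta\,\mathbb E\psi(S_{-i}^*),\qquad K=\frac6{m^2}.$$
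Jensen's inequality gives $\mathbb E\psi(S^*_{-i})\ge1/(m/2+1+m)\ge1/(2m)$. Hence $8/m^2\le\lambda_i\le2\eta/m$. The auction is
$$x_i(b)=\varphi(b_i)\,\psi(S_{-i}),\qquad p_i(b)=x_i(b)-\lambda_i\big(z_i-\varphi(b_i)\big)+Ky_i\big(S_{-i}-\mathbb ES_{-i}^*\big).$$
It is feasible, because $x_i\le y_i/(1+S_{-i})$ and $1+S_{-i}\ge\max(1,S)$.

*Equilibrium.* Against $\beta^*$, the ex-interim utility of bidder $i$ is $\mathbb E\psi(S^*_{-i})$ times (11). So $\beta^*$ is a BNE. It is individually rational because the bid $(0,0)$ yields zero.

*Strong monotonicity.* Move along a segment in the interior of $A^n$ with velocity $h$, and use dots for derivatives. Write $\varphi_i=\varphi(b_i)$ and $\psi_i=\psi(S_{-i})$. Then
$$\ddot\varphi_i=2\dot y_i^2+\tfrac34z_i^{-1/2}\dot z_i^2,\qquad\dot\varphi_i^2\le(2y_i^2+3z_i^{3/2})\ddot\varphi_i\le3\varphi_i\ddot\varphi_i,\qquad|\dot\psi_i|\le\psi_i^2|\dot S-\dot y_i| .$$
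The function $\sum_i\langle\nabla_iu_i,h_i\rangle$ is Lipschitz along the segment. Almost everywhere, its derivative is
$$-\sum_i(\lambda_i+w_i\psi_i)\ddot\varphi_i-\sum_iw_i\dot\psi_i\dot\varphi_i-K\Big(\dot S^2-\sum_i\dot y_i^2\Big). \tag{12}$$
By the inequality of arithmetic and geometric means and $\psi_i\le2/m$,
$$|\dot\psi_i\dot\varphi_i|\le\psi_i\ddot\varphi_i+\tfrac34\psi_i^3\varphi_i(\dot S-\dot y_i)^2\le\psi_i\ddot\varphi_i+Kx_i(\dot S^2+\dot y_i^2).$$
Since $0\le w_i\le1$ and $\sum_ix_i\le1$, expression (12) is at most
$$-\sum_i\lambda_i\ddot\varphi_i+2K\sum_i\dot y_i^2\le-\frac4{m^2}\|h\|^2 .$$
Integration proves strong monotonicity in the interior, and continuity of the gradients extends it to $A^n$. Adding the first-order conditions of two BNE now shows that they agree almost everywhere.

*Revenue and welfare.* The variance of $S^*$ is at most $m$, so $\Pr(S^*<m/2)\le4/m$. When $S^*\ge m/2$, Lemma 3 gives $\sum_ix_i\ge S^*/(1+S^*)\ge1-2/m$. Thus $\mathbb E\sum_ix_i\ge1-6/m\ge1-\eta$.

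Lemma 3 also gives $\mathbb Ez^*(v_i)\le\Lambda\eta$, and the bilinear transfer has mean zero. Revenue is therefore at least
$$1-\eta-\frac{2\eta}{m}\,n\Lambda\eta\ge1-(1+432\Lambda^2)\eta .$$
Welfare is at least revenue, by individual rationality. ∎

In this auction, projected gradient ascent on the ex-ante game converges from every starting point. With step sizes $a_t$ and $\alpha=4/m^2$, the usual estimate reads
$$\|\beta^{t+1}-\beta^*\|^2\le(1-2\alpha a_t)\|\beta^t-\beta^*\|^2+O(a_t^2).$$
The distance thus tends to zero whenever $\sum a_t=\infty$ and $\sum a_t^2<\infty$.

## 5. A Single Prior and Weights

Definition 2 asks for monotonicity under all priors and weights all bidders equally. Dropping both requirements improves the rate, but in general it does not restore efficiency.

**Theorem 3.** *Let the priors be $\Lambda$-bounded.*

*(a) There is $n_0=n_0(\Lambda)$ with the following property. If an auction is weighted-monotone, and either the weights are constant or $n\ge n_0$, then every BNE has $\mathrm{Loss}\ge c/n$.*

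*(b) Some auction with scalar bids is weighted-monotone with constant weights and has a BNE with $\mathrm{Loss}\le6\Lambda/n$.*

*(c) For $n=2$ and valuation-dependent weights, the loss can be arbitrarily small.*

Theorems 2 and 3(a) together show that the optimal loss of monotone auctions is $\Theta(n^{-1/2})$ for all $n\ge2$.

*Proof of (a).* Let $J$ be a set of $k$ bidders. Give each $j\in J$ two bids $b_j^0,b_j^1$, and fix all other bids. This defines a cube of bid profiles $b^e$ with $e\in\{0,1\}^J$. Put
$$\partial_Jf=\sum_e(-1)^{|e|}f(b^e),\qquad\mathcal D=\sum_{j\in J}\sum_e\max_{\theta\in[0,1]}D_j\big(\theta;b^e,b_j^{1-e_j}\big).$$

**Lemma 4.** *Suppose that $k=3$, or that $k=2$ and the weights are constant. Then there is a bidder $i\in J$, not depending on the bids, with $|\partial_Jx_i|\le C\mathcal D$. If $\mathcal D=0$, this holds for every $i\in J$.*

*A random cube.* Fix a block $B=[\tau,\tau+7h]\subset[1/2,1)$. Put $\kappa=1-\tau-7h$ and $G=\prod_jF_j$. For $l=1,\dots,4$, let
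$$I_l=[\tau+(2l-2)h,\ \tau+(2l-1)h].$$
Draw valuations independently from the priors, conditioned as follows:

- the bidder $i$ of Lemma 4 receives one valuation in $I_1$ and one in $I_3$;
- every other member of $J$ receives one in $I_2$ and one in $I_4$;
- every bidder outside $J$ receives one valuation below $\tau$.

This gives a cube of valuation profiles $v^e$, and we take $b^e=\beta(v^e)$.

Bidder $i$ has the highest valuation at exactly one corner. At every corner, her valuation differs from the highest opposing one by at least $h$. So at each corner $x_i$ is within $\ell/h$ of her efficient allocation, where $\ell(v)=\max_jv_j-\sum_jv_jx_j(\beta(v))$. Lemma 4 and (6) give
$$1\le\frac1h\sum_e\ell(v^e)+\frac C\kappa\sum_{j\in J}\sum_ed_j\big(v^e,v_j^{1-e_j}\big). \tag{13}$$

*Averaging.* Multiply the expectation of (13) by $\omega_J=h^k\prod_{j\notin J}F_j(\tau)$ and sum over all $J$ of size $k$. The left side becomes at least $\binom nkh^kG(\tau)$.

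The law of a corner $v^e$, multiplied by $\omega_J$, is at most $\Lambda^k$ times the prior restricted to the event that exactly the members of $J$ exceed $\tau$. These events are disjoint for different $J$. Hence the first term on the right sums to at most $C\,\mathrm{Loss}/h$.

The extra valuation $v_j^{1-e_j}$ is independent of $v^e$, and its law is at most $\Lambda/h$ times $F_j$ restricted to $B$. By the same disjointness and (5), the terms $d_j$ for a fixed $j$ sum to at most
$$\frac Ch\int_B\int_B\mathbb E_{v_{-j}}d_j((a,v_{-j}),a')\,dF_j(a)\,dF_j(a')\le Ch^2\big(\bar x_j(\tau+7h)-\bar x_j(\tau)\big).$$
We conclude that, for some $c_0=c_0(\Lambda)>0$,
$$c_0(nh)^kG(\tau)\le\frac{\mathrm{Loss}}h+\frac{h^2}\kappa\sum_j\big(\bar x_j(\tau+7h)-\bar x_j(\tau)\big). \tag{14}$$

*Constant weights.* Take $k=2$. Cut $[1-\frac1{2\Lambda n},1-\frac1{4\Lambda n}]$ into $N$ equal blocks, so that $h=1/(28\Lambda nN)$. Every block has $G(\tau)\ge1/2$ and $\kappa\ge1/(4\Lambda n)$. For some block, the sum in (14) is at most $n/N$. Hence
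$$\Big(\frac{c_0}2-\frac{4\Lambda}N\Big)n^2h^3\le\mathrm{Loss}.$$
A large $N=N(\Lambda)$ gives $\mathrm{Loss}\ge c/n$.

*General weights.* Take $k=3$, $h=1/n$ and $\tau=1-(N+7)/n$, where $N\ge2$ and $n\ge2\Lambda(N+7)$. Then $\kappa=N/n$ and $F_j(\tau)\ge1-\Lambda(N+7)/n\ge1/2$. It follows that
$$G(\tau)\ge e^{-2\Lambda(N+7)},\qquad G(\tau+9h)\le e^{18\Lambda}G(\tau).$$
If some valuation exceeds $\tau+9h$, then serving a bidder below $\tau+8h$ loses at least $h$. Therefore
$$\frac h\Lambda\sum_j\bar x_j(\tau+7h)\le\mathbb E\sum_jx_j\mathbf 1_{v_j\le\tau+8h}\le G(\tau+9h)+\frac{\mathrm{Loss}}h .$$
Substituting into (14) yields
$$\Big(c_0-\frac{\Lambda e^{18\Lambda}}N\Big)G(\tau)\le(1+\Lambda)\,n\,\mathrm{Loss}.$$
A large $N=N(\Lambda)$ again gives $\mathrm{Loss}\ge c/n$, and it determines $n_0$. ∎

*Proof of (b).* We smooth the sequential threshold rule of Moser (1956). With $w_i=1-v_i$, define positive numbers
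$$\epsilon_n=1,\qquad\epsilon_{i-1}=\epsilon_i-\frac{\mathbb E\big[((\epsilon_i-w_i)^+)^2\big]}{2\epsilon_i}.$$
For bids $b_i\in[0,1/2]$, put $\pi_i=\prod_{j<i}(1-b_j)$ and
$$x_i=\pi_ib_i,\qquad p_i=\pi_i\big((1-\epsilon_i)b_i+\epsilon_ib_i^2\big).$$
The bid $(\epsilon_i-w_i)^+/(2\epsilon_i)$ is dominant, and backward induction gives $1-W=\epsilon_0$. Since $\epsilon_{i-1}\le\epsilon_i-\epsilon_i^2/(6\Lambda)$, we have $1/\epsilon_{i-1}\ge1/\epsilon_i+1/(6\Lambda)$. Thus $\epsilon_0\le6\Lambda/n$.

The matrix $T_{ij}=\partial^2u_i/\partial b_i\partial b_j$ is bounded and lower triangular, and its diagonal is negative and bounded away from zero. With $r_i=\zeta^{2i}$,
$$\sum_{i,j}r_iT_{ij}h_ih_j=\sum_{j\le i}\zeta^{i-j}T_{ij}(\zeta^ih_i)(\zeta^jh_j).$$
For small $\zeta>0$ this is nonpositive for all $v$, $b$ and $h$. Integration gives (2). ∎

*Proof of (c).* We use the fact that a two-bidder all-pay auction is strategically zero-sum (Moulin and Vial 1978, Pavlov 2023). Cut $[0,1]$ into $N$ equal cells, and let a bid be a lottery over cells. The higher cell wins, ties are split evenly, and the winner receives a bonus of $1$.

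Let $q_{i,l}$ be the winning probability of cell $l$ against a truthful opponent. Bidder $i$ pays a fee $t_{i,l}$ for cell $l$, where $t_{i,1}=0$ and
$$t_{i,l+1}-t_{i,l}=(1+l/N)(q_{i,l+1}-q_{i,l}).$$
Naming the true cell is then a BNE with $\mathrm{Loss}\le1/N$. Here $D_i=0$ and $\square_ip_i=-\square_ix_i$. With $r_i=1/(1+v_i)$, identity (4) gives $\sum_ir_iM_i=\square_1x_1+\square_2x_2$, which vanishes because $x_1+x_2=1$. ∎

Discretization-based solvers let bidders choose lotteries over a finite set of bids (Bichler et al. 2023). Such games have no curvature at all, and the bounds are much stronger.

**Corollary 1.** *Let the priors be i.i.d. and $\Lambda$-bounded, and let bids be lotteries over the bids of a finite auction. If this auction is weighted-monotone with constant weights, then the bounds of Theorem 1 hold. For uniform priors, welfare is at most $5/8$ for every $n$.*

*Proof.* Utilities are affine in the own bid, so $\mathcal D=0$. By Lemma 4, $\partial_{\{i,j\}}x_i=0$ for all $i\ne j$. Changing the opposing bids one at a time gives (3), and the rest of the proof of Theorem 1 applies unchanged. ∎

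## 6. Conclusions

The failure of monotonicity in standard auctions cannot be repaired by a better format without giving up welfare. For unbounded valuations, monotonicity removes all benefit from competition. For bounded valuations, it squares the number of bidders needed for a given welfare. These results do not say that NPGA fails to converge. They show that a general explanation of its success in efficient auctions has to rest on something other than global monotonicity of the ex-ante game.

Several questions remain. The auction of Section 4.4 uses the priors, has large constants, and may make negative payments ex post. We do not know whether scalar bids can attain its rate. For a single prior and equal weights, our bounds leave the optimal loss between orders $1/n$ and $1/\sqrt n$. Finally, valuation-dependent weights allow arbitrarily small loss for two bidders but not for many, and we have not determined the threshold.

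## References

M. Ş. Ahunbay and M. Bichler. On the uniqueness of Bayesian coarse correlated equilibria in standard first-price and all-pay auctions. In *ACM-SIAM Symposium on Discrete Algorithms*, 2025.

M. Bichler, M. Fichtl, S. Heidekrüger, N. Kohring, and P. Sutterer. Learning to bid: Computing Bayesian Nash equilibrium strategies in auctions via neural pseudogradient ascent. Manuscript, Technical University of Munich.

M. Bichler, M. Fichtl, and M. Oberlechner. Computing Bayes–Nash equilibrium strategies in auction games via simultaneous online dual averaging. *Operations Research*, 2023.

M. Bichler, P. Hierhager, and J.-S. Höhener. Global last-iterate convergence of symmetric gradient play in Möbius pricing games. arXiv:2611.28897, 2026.

M. Bichler, S. B. Lunowa, M. Oberlechner, F. R. Pieroth, and B. Wohlmuth. Beyond monotonicity: On the convergence of learning algorithms in standard auction games. In *AAAI*, 2025. See also arXiv:2311.15398.

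M. Bravo, D. Leslie, and P. Mertikopoulos. Bandit learning in concave N-person games. In *Advances in Neural Information Processing Systems*, 2018.

J. Bürgermeister, J. Durmann, M. Bichler, M. Ş. Ahunbay, B. Pradelski, and M. Scarsini. Simultaneous gradient learning in first-price auctions. arXiv:2610.38487, 2026.

P. J. Healy and L. Mathevet. Designing stable mechanisms for economic environments. *Theoretical Economics*, 7(3), 2012.

R. Johari and J. N. Tsitsiklis. Efficiency of scalar-parameterized mechanisms. *Operations Research*, 57(4), 2009.

L. Mathevet. Supermodular mechanism design. *Theoretical Economics*, 5(3), 2010.

P. Mertikopoulos and Z. Zhou. Learning in games with continuous action sets and unknown payoff functions. *Mathematical Programming*, 173:465–507, 2019.

L. Moser. On a problem of Cayley. *Scripta Mathematica*, 22, 1956.

H. Moulin and J.-P. Vial. Strategically zero-sum games. *International Journal of Game Theory*, 7, 1978.

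R. B. Myerson. Optimal auction design. *Mathematics of Operations Research*, 6(1):58–73, 1981.

G. Pavlov. Correlated equilibria and communication equilibria in all-pay auctions. *Review of Economic Design*, 2023.

J. B. Rosen. Existence and uniqueness of equilibrium points for concave N-person games. *Econometrica*, 33(3):520–534, 1965.

T. Ui. Bayesian Nash equilibrium and variational inequalities. *Journal of Mathematical Economics*, 63:139–146, 2016.

## Appendix A: Summary Table

| Requirement | Valuations | Best possible outcome |
|---|---|---|
| Monotone | i.i.d. on $[0,\infty)$ | $W=\mathbb E\max(v_1,\mu)$ |
| Monotone | $\Lambda$-bounded | $\mathrm{Loss}=\Theta(n^{-1/2})$ |
| One prior, constant weights | $\Lambda$-bounded | $\mathrm{Loss}=\Theta(1/n)$ |
| One prior, general weights, $n\ge n_0$ | $\Lambda$-bounded | $\mathrm{Loss}=\Theta(1/n)$ |
| One prior, general weights, $n=2$ | $\Lambda$-bounded | $\inf\mathrm{Loss}=0$ |
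| One prior, constant weights, lottery bids | i.i.d., $\Lambda$-bounded | $W=\mathbb E\max(v_1,\mu)$ |

## Appendix B: Additional Proofs

**Proof of Lemma 1.** Let all bidders use constant bids, and let only the types of bidder $i$ in a set $H$ switch from $b_i$ to $b_i'$. Here $H$ has positive probability and $r_i$ is bounded on it. Since $M_i$ is affine in the valuation, (2) gives
$$M_i\big(\theta;b,(b_i',b_{-i})\big)\le0\qquad\text{at}\qquad\theta=\frac{\mathbb E[r_iv_i\mathbf 1_H]}{\mathbb E[r_i\mathbf 1_H]}.$$
Every interval contains such a set $H$, so the inequality holds for all $\theta\in[0,1]$ by continuity. Thus $u_i(\theta,\cdot,b_{-i})$ is concave and $D_i\ge0$.

By concavity, the difference quotients of $u_i(a,\cdot,b_{-i})$ at $\beta_i(a)$ toward $\beta_i(a')$ increase to the directional derivative as the step shrinks. Each quotient is bounded and has nonpositive expectation in equilibrium. By monotone convergence, the derivative also has nonpositive expectation. Hence $\mathbb E_{v_{-i}}d_i((a,v_{-i}),a')$ is at most the ex-interim utility that type $a$ loses by imitating $a'$. Adding the same bound with $a$ and $a'$ exchanged cancels the payments and gives (5).

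Finally, $\theta\mapsto D_i(\theta)$ is affine and nonnegative on $[0,1]$. If $\theta\ge v_i$, write $v_i$ as a convex combination of $\theta$ and $0$ to get $D_i(v_i)\ge(v_i/\theta)D_i(\theta)$. If $\theta\le v_i$, use $\theta$ and $1$ instead. This gives (6). ∎

**Proof of Lemma 2.** We combine a Hardy-type inequality with the standard tensorization and level-set arguments.

Consider one coordinate first. Let $f\in L^2(0,1)$, and subtract a constant so that $\int_{1/2}^1f=0$. Put $Tf(q)=f(2q)$ for $q<1/2$ and $Tf(q)=0$ otherwise. Then $\|Tf\|_2=\|f\|_2/\sqrt2$. The moves alone give
$$\mathbb E(f(s)-f(t))^2\ge\tfrac14\|f-Tf\|_2^2\ge\tfrac14(1-2^{-1/2})^2\|f\|_2^2\ge\tfrac1{48}\operatorname{Var}f .$$

The operator $Qf(s)=\mathbb E[f(t)\mid s]$ is self-adjoint. It is positive semidefinite because $\Pr(t=s\mid s)\ge1/2$. The left side above equals $2\langle f,(I-Q)f\rangle$, so $Q$ has norm at most $1-1/96$ on functions of mean zero. Decomposing each factor into constants and mean-zero functions shows that the same holds for every tensor power of $Q$. Thus $\mathbb E(f(s)-f(t))^2\ge\operatorname{Var}f/48$ in every dimension.

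Let $s'$ be an independent copy of $s$. For an indicator function $f$, the last inequality reads
$$\mathbb E|f(s)-f(t)|\ge\tfrac1{96}\,\mathbb E|f(s)-f(s')|.$$
Integration over level sets extends this to all bounded $f$. Jensen's inequality in $s'$ completes the proof. ∎

**Proof of Lemma 3.** If $\varphi(y^*,z^*)<y^*$, then lowering $y^*$ slightly is feasible and increases (11). Hence $\varphi(y^*,z^*)=y^*$.

The maximum of (11) is nonnegative, so $(w+\eta)(z^*)^{3/2}\le\eta z^*$. This is the bound on $z^*$.

The point $(1/32,1/16)$ has $\varphi=17/1024$ and lies in $A$. For $w\le\eta$, its value in (11) is at least $30\eta/1024>\eta/36$. Hence $z^*\ge1/36$ and $y^*\ge(z^*)^{3/2}\ge1/216$. ∎

**Proof of Lemma 4.** For each $j\in J$, choose sets $H_j^-$ and $H_j^+$ of probability $1/4$ on which $r_j$ is bounded, in the bottom and top third of her prior respectively. Put
$$R_j^\pm=\mathbb E\big[r_j\mathbf 1_{H_j^\pm}\big],\qquad\theta_j^\pm=\mathbb E\big[r_jv_j\mathbf 1_{H_j^\pm}\big]/R_j^\pm .$$
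Then $\theta_j^+-\theta_j^-\ge1/(3\Lambda)$. Select one sign for each bidder, drop it from the notation, and let $U_j=R_ju_j(\theta_j,\cdot)$.

Take two bidders $j,l\in J$, and fix the third, if there is one, at either of her bids. In the first strategy profile, $j$ and $l$ always bid $b_j^0$ and $b_l^0$. In the second, their types in $H_j$ and $H_l$ switch to $b_j^1$ and $b_l^1$. By (4), the term of bidder $j$ in (2) is at least $\frac14\partial_{\{j,l\}}U_j-R_j\mathcal D$, and likewise for $l$. Exchanging $b_j^0$ and $b_j^1$ reverses the sign of $\partial_{\{j,l\}}$. Therefore
$$\big|\partial_{\{j,l\}}(U_j+U_l)\big|\le4(R_j+R_l)\mathcal D. \tag{15}$$

Let $i\in J$ maximize $\min(R_i^+,R_i^-)$. For every other bidder, select the sign with the smaller $R_j$. For either sign of bidder $i$, the right side of (15) is then at most $8R_i\mathcal D$ for all pairs in $J$.

If $k=2$ and the weights are constant, then $R_i^+=R_i^-$. Subtracting the two versions of (15) gives $(\theta_i^+-\theta_i^-)|\partial_Jx_i|\le16\mathcal D$.

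If $k=3$, take the difference in the remaining bidder's bid. This gives $|\partial_J(U_j+U_l)|\le16R_i\mathcal D$ for each of the three pairs. With $J=\{i,j,l\}$, the identity
$$2U_i=(U_i+U_j)+(U_i+U_l)-(U_j+U_l)$$
yields $|\partial_Ju_i(\theta_i^\pm,\cdot)|\le24\mathcal D$ for both signs. Subtracting gives $(\theta_i^+-\theta_i^-)|\partial_Jx_i|\le48\mathcal D$.

In both cases $|\partial_Jx_i|\le144\Lambda\mathcal D$. The choice of $i$ served only to bound the right side of (15), so every $i\in J$ works when $\mathcal D=0$. ∎
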